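# The Price of Changing the Order: Last-Iterate Rates of Shuffling Gradient Methods under Arbitrary Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling gradient methods visit each of $n$ components once per epoch. For $L$-smooth convex components and arbitrary permutations, Liu & Zhou (2024) proved that the last iterate after $K$ epochs is nearly as good as the average iterate, provided the stepsize $\eta$ is shrunk by $\sqrt{\log K}$. They asked whether this shrinkage can be removed. We show that it cannot, and we determine what happens without it. Let $\lambda=n\eta L$. If the components share a minimizer, then for $\eta\le1/L$ and large enough $n$ the worst-case last-iterate rate is $K^{-\alpha}$ with $\alpha=(1+\Theta(\lambda^2))^{-1/2}$. If they do not, the worst-case error grows polynomially with $K$. The upper bound allows any convex regularizer, and the lower bounds hold for unconstrained least squares. As a consequence, projecting onto $n$ convex sets in a changing order takes $(1/\epsilon)^{\Theta(n)}$ sweeps to reach accuracy $\epsilon$ in the worst case.

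## 1 Introduction

We consider the convex problem
$$\min_{x\in\mathbb R^d}F(x)\triangleq f(x)+\psi(x),\qquad f(x)\triangleq\frac1n\sum_{i=1}^nf_i(x).$$
A shuffling gradient method runs for $K$ epochs. In each epoch it takes one gradient step on every component, in the order given by a permutation. The permutation may be drawn afresh (Random Reshuffle, RR), drawn once (Shuffle Once, SO), or fixed (Incremental Gradient, IG). It may also come from a curriculum, a scheduler or an attacker (Shumailov et al., 2021). A guarantee for arbitrary permutations covers all these cases.

Liu & Zhou (2024) gave the first such guarantee for the function value of the last iterate. It leaves two issues open.

*The stepsize must vanish as the horizon grows.* Their theorem needs $\eta\lesssim1/(nL\sqrt{\log K})$, so no fixed stepsize is covered for all $K$. The average iterate needs only $\eta\lesssim1/(nL)$. Whether the logarithm can be removed is the first open problem in their paper.

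*Practical stepsizes are not covered.* A single gradient step is stable up to $\eta=2/L$, and projection methods correspond to $\eta=1/L$. For RR, last-iterate guarantees now come within logarithmic factors of this range (Chen & Zhang, 2026; Liu, Guo & Han, 2026), but the proofs rely on uniform randomness.

Both restrictions could be artifacts of the analysis. This leads to our question:

> *If we know only that each component is used once per epoch, how fast does the last iterate converge at a given stepsize?*

### 1.1 Our Contributions

The answer is that the stepsize determines the exponent of $K$. Write $\lambda=n\eta L$ and
$$\alpha(t)\triangleq(1+t^2)^{-1/2}.$$

- When the components share a minimizer, the worst-case exponent lies between $\alpha(8\lambda)$ and $\alpha(c\lambda)$ for a universal $c>0$. It is $1-\Theta(\lambda^2)$ for small stepsizes and $\Theta(1/\lambda)$ for large ones.
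- Without a common minimizer, the last iterate has no noise floor. For $\lambda\le1$, its worst-case error contains a term of order $(\sigma^2/L)(K^{\Theta(\lambda^2)}-1)$, even when the method starts at the optimum.
- The arbitrary-permutation theorem of Liu & Zhou (2024) is tight among constant stepsizes, including its logarithmic factors.
- For projections onto $n$ convex sets, the worst-case exponent is $\Theta(1/n)$. Two permutations and $O(\log K)$ switches between them suffice for the lower bound.

**Table 1.** Function value gap for $L$-smooth convex components, arbitrary permutations and a constant stepsize. Here $D$ bounds the initial distance and $\sigma^2$ bounds the mean squared component gradient at the optimum. The lower bounds require condition (1) below.

| Reference | Stepsize | Rate | Output | Bound |
|---|---|---|---|---|
| Liu & Zhou (2024), from Lemmas D.1, D.2, E.1 | $\lambda\le\frac12$ | $\frac{LD^2}{\lambda K}+\frac{\lambda^2\sigma^2}{L}$ | Avg | Upper |
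| Liu & Zhou (2024), Theorem C.1 | $\lambda\lesssim\frac1{\sqrt{\log K}}$ | $\frac{LD^2}{\lambda K}+\frac{\lambda^2\sigma^2\log K}{L}$ | Last | Upper |
| **Theorem 4.3** ($\sigma=0$) | $\eta\le\frac1L$ | $(1+\frac1\lambda)LD^2K^{-\alpha(\Theta(\lambda))}$ | Last | Both |
| **Theorem 4.4** | $\lambda\le1$ | $\frac{LD^2}{\lambda K}K^{\Theta(\lambda^2)}+\frac{\sigma^2}{L}(K^{\Theta(\lambda^2)}-1)$ | Last | Both |

## 2 Related Work

**Convergence of shuffling gradient methods.** Mishchenko et al. (2020) and Nguyen et al. (2021) analyze the average iterate. Liu & Zhou (2024) and, independently, Cai & Diakonikolas (2025) treat the last iterate, both with the factor $\sqrt{\log K}$ in the stepsize. For RR, Liu (2026) allows stepsizes of order $1/L$ for the average iterate. Chen & Zhang (2026) and Liu, Guo & Han (2026) extend this to the last iterate up to logarithms. Our lower bounds show that these last-iterate results cannot hold for arbitrary permutations.

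Earlier lower bounds concern fixed, uniformly random or best-chosen orders (Safran & Shamir, 2020; Cha et al., 2023; Kim et al., 2025). To our knowledge, none of them separates the last iterate from the average by a power of $K$.

**Last-iterate convergence of SGD.** For nonsmooth problems with standard stepsizes, the last iterate loses a logarithm (Harvey et al., 2019). For smooth problems with independent sampling, Attia et al. (2025) prove upper bounds whose exponent depends on the stepsize, and Schliserman & Koren (2026) later obtain near-optimal rates under interpolation. In our setting the dependence of the exponent on the stepsize is unavoidable.

**Projection methods.** With a fixed order, the mean squared distance to $n$ convex sets after $K$ sweeps is $O(n^{3/2}D^2/\sqrt K)$ (Reich & Zalas, 2023, Section 3). For subspaces, which model continual linear regression (Evron et al., 2022), it is $O(n^2D^2/K)$ (Swartworth et al., 2023). If the gaps between visits may be unbounded, products of projections can fail to converge in norm (Kopecká & Paszkiewicz, 2017). Our orders visit every set in every sweep.

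**Origins of the techniques.** The upper bound uses the moving reference point of Zamani & Glineur (2023), which Liu & Zhou (2024) adapted to shuffling. The shift by gradients at the optimum comes from Mishchenko et al. (2020), in the form used by Liu, Guo & Han (2026). That the order acts through a second-order term is well known; see, e.g., Nguyen et al. (2026). Passing a vector from one coordinate to the next with little loss appears in Kopecká & Paszkiewicz (2017), and the rotation caused by a loop of projections is the phase of Pancharatnam (1956). The loss of regularity for time-dependent forms in evolution equations (Fackler, 2017) is a continuous-time analogue of our lower bounds.

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. Norms are Euclidean or operator norms. The Bregman divergence is $B_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$.

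**Assumption 3.1.** $F$ has a minimizer $x_*$ with finite value $F_*$.

**Assumption 3.2.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L_i$-smooth with $L_i>0$. The function $\psi$ is proper, closed and convex.

Let $\bar L=\frac1n\sum_iL_i$, $L^*=\max_iL_i$ and $\sigma_{\rm any}^2=\frac1n\sum_i\|\nabla f_i(x_*)\|^2$. We use the following standard fact (Nesterov, 2018, Theorem 2.1.5).

**Lemma 3.3.** *If $g$ is convex and $L$-smooth, then*
$$\tfrac1{2L}\|\nabla g(x)-\nabla g(y)\|^2\le B_g(x,y)\le\tfrac L2\|x-y\|^2.$$
*In particular, $x\mapsto x-\eta\nabla g(x)$ is nonexpansive for $0\le\eta\le2/L$.*

## 4 Proximal Shuffling Gradient Method

**Algorithm 1** (Liu & Zhou, 2024, with a constant stepsize)

> **Input:** $x_1\in\operatorname{dom}\psi$ and $\eta>0$.
>
> **For** $k=1,\dots,K$:
> 1. Receive a permutation $\tau_k$ of $[n]$ and set $x_k^1=x_k$.
> 2. For $i=1,\dots,n$, set $x_k^{i+1}=x_k^i-\eta\nabla f_{\tau_k^i}(x_k^i)$.
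> 3. Set $x_{k+1}=\operatorname{argmin}_x\ n\psi(x)+\frac1{2\eta}\|x-x_k^{n+1}\|^2$.
>
> **Return** $x_{K+1}$.

**Example 4.1.** Let $f_i=\frac12\operatorname{dist}(\cdot,V_i)^2$ for closed convex sets $V_i$, and take $\psi=0$ and $\eta=1$. Each epoch is then one sweep of projections onto the sets.

### 4.1 Last-Iterate Convergence Rates

All proofs are in the appendix. We begin with a bound for every stepsize below $2/L^*$.

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2, let $\eta<2/L^*$ and $\|x_1-x_*\|\le D$. Define*
$$\lambda=n\eta\bar L,\qquad\Lambda=\sum_{i=1}^n\frac{2\eta L_i}{2-\eta L_i},\qquad q=\alpha(4\Lambda).$$
*For every $K\ge1$ and every sequence of permutations,*
$$F(x_{K+1})-F_*\le(3+2\lambda)\left(\frac{D^2}{n\eta K^q}+2\Lambda n\eta\sigma_{\rm any}^2\sum_{s=1}^Ks^{-q}\right).$$

If $\eta\le1/L^*$, then $\Lambda\le2\lambda$ and $1-q\le32\lambda^2$. For $\lambda\le1/\sqrt{1+\log K}$ we therefore recover the bound of Liu & Zhou (2024).

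To state the matching results, let $\mathcal E$ be the supremum of $F(x_{K+1})-F_*$ for given $n,K,\eta$. The supremum is over all dimensions, all permutations, and all instances with $L_i\equiv L$, $\|x_1-x_*\|\le D$ and $\sigma_{\rm any}\le\sigma$. Below, $c,C>0$ are universal constants, and we use the condition
$$\eta\le1/L,\qquad K\ge C,\qquad\lambda\ge K^{-1/2},\qquad n\ge\sqrt K\wedge2^{C(1+\lambda^{-2})}.\tag{1}$$
It covers the usual regime $n\ge\sqrt K$. It also allows $K\to\infty$ with $n$ and $\eta$ fixed.

#### 4.1.1 Components with a Common Minimizer

**Theorem 4.3.** *Under (1) with $\sigma=0$,*
$$c\Big(1+\frac1\lambda\Big)\frac{LD^2}{K^{\alpha(c\lambda)}}\ \le\ \mathcal E\ \le\ 3\Big(1+\frac1\lambda\Big)\frac{LD^2}{K^{\alpha(8\lambda)}}.$$
*The lower bound holds with $\psi=0$ and quadratic components in dimension $O(\log K)$.*

Thus no fixed $\lambda>0$, however small, gives the last iterate the rate $1/K$ for all $n$. For large $\lambda$, guaranteeing an error below a small constant times $LD^2$ takes $e^{\Theta(\lambda)}$ epochs.

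#### 4.1.2 General Components

**Theorem 4.4.** *Let $U(a)=\frac{LD^2}{\lambda K}K^a+\frac{\sigma^2}L(K^a-1)$. Under (1) with $\lambda\le1$,*
$$c\,U(c\lambda^2)\le\mathcal E\le5\,U(32\lambda^2).$$
*The lower bound again holds for unconstrained least squares.*

For $\lambda\le1/2$, the error of the average iterate settles at $O(\lambda^2\sigma^2/L)$. The worst-case error of the last iterate instead grows without bound.

The next result answers the question of Liu & Zhou (2024) for arbitrary permutations.

**Corollary 4.5.** *Let $n\ge\sqrt K$ and $K\ge C$, and consider constant stepsizes $\eta\le1/L$, which may depend on $K$.*

1. *For $\sigma=0$, we have $\mathcal E=O\big(\frac{D^2}{n\eta K}\big)$ as $K\to\infty$ if and only if $\eta=O\big(\frac1{nL\sqrt{\log K}}\big)$.*
2. *If $\sigma^2\log K\le L^2D^2\sqrt K$, then*
$$\inf_\eta\mathcal E=\Theta\left(\frac{LD^2\sqrt{\log K}}K+\frac{(L\sigma^2D^4\log K)^{1/3}}{K^{2/3}}\right).$$

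#### 4.1.3 Projection Methods

**Corollary 4.6.** *In Example 4.1, suppose the sets have a common point within distance $D$ of $x_1$. For any order of the sweeps,*
$$\frac1n\sum_i\operatorname{dist}(x_{K+1},V_i)^2\le10D^2K^{-1/(9n)}.$$
*For every $n\ge C$ and $K\ge1$, there are $n$ linear subspaces and a sequence of sweeps for which the left side is at least $cD^2K^{-C/n}$. The sequence uses two permutations and switches at most $1+\log_4K$ times.*

For small $\epsilon$, accuracy $\epsilon D^2$ therefore takes $(1/\epsilon)^{\Theta(n)}$ sweeps, compared with $\operatorname{poly}(n,1/\epsilon)$ for a fixed order. In continual linear regression, forgetting can be of constant size after exponentially many cycles, although every task is revisited in every cycle.

## 5 Proof Idea

**Upper bound.** Liu & Zhou (2024) bound the loss at the reference point $z_k$ by the losses of earlier iterates. The resulting recursion closes when $\lambda^2\log K\lesssim1$. We instead keep a version $E$ of this loss inside a potential,
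$$\tfrac12\|x_{k+1}-z_k\|^2+(K-k)E(z_k),$$
and move $z_k$ at only a fraction $q$ of the usual speed. We apply Lemma 3.3 in both directions between $z_k$ and the inner iterates. The effect of the order is then absorbed once $q^2\lambda^2\lesssim1-q^2$. The potential contracts by $1-q/(K+1-k)$ in epoch $k$, which gives $K^{-q}$.

**Lower bounds.** Our instances have a fast variable and $O(\log K)$ slow coordinates with geometrically increasing curvatures $s_j$. The fast variable remembers the components visited most recently. Through it, the order creates an antisymmetric coupling between slow coordinates. We use the coupling to push error into directions of higher curvature. Stage $j$ has length proportional to $1/s_j$, so all stages fit before the horizon.

For small $\lambda$, each stage loads a new coordinate with a $\Theta(\lambda^2)$ fraction of the current loss. Older coordinates have no time to relax, so the gains compound to $K^{\Theta(\lambda^2)}$.

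For large $\lambda$, an epoch acts almost as a rotation. Each stage moves the whole error to the next coordinate and loses only an $O(1/\lambda)$ fraction of it. A $K^{-O(1/\lambda)}$ fraction thus reaches a direction of constant curvature.

## 6 Limitation

We determine the exponent only up to a constant rescaling of the stepsize, and the constants in the lower bounds are far from optimized. For small $\lambda$, the hard instances need enough components, as in (1). The case of very few components remains open. The instances depend on $K$, and their orders change over time, so they give no lower bound for RR, SO or IG. Finally, we treat only constant stepsizes.

## A Full Theorems and Proofs

### A.1 Upper Bound

**Proof of Theorem 4.2.** Let $E$ and $N$ be as in Section B.1. Set $z_0=x_*$. For $1\le k\le K-1$, put $s=K+1-k$ and $z_k=(1-q/s)z_{k-1}+(q/s)x_{k+1}$. Define
$$\mathcal V_k=\tfrac12\|x_{k+1}-z_k\|^2+(K-k)E(z_k).$$
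Then $\mathcal V_0\le D^2/2$, and Lemma B.1(i) gives $\mathcal V_k\le(1-q/s)\mathcal V_{k-1}+N$. Since $1-q/s\le e^{-q/s}\le(s/(s+1))^q$, we have $\prod_{s=2}^t(1-q/s)\le2(t+1)^{-q}$. Unrolling the recursion yields
$$\mathcal V_{K-1}\le D^2K^{-q}+2N\sum_{s=2}^Ks^{-q}.$$
Lemma B.1(ii), applied to the last epoch with $z^-=z_{K-1}$, completes the proof. ∎

### A.2 Lower Bounds

The next two theorems are proved in Sections B.2 and B.3. Both have $\psi=0$ and dimension $O(1+\log K)$.

**Theorem A.1 (large stepsizes).** *There are universal constants $c,C_0>0$ and $\lambda_1\ge\max\{1,2C_0\}$ with the following property. If $\eta\le1/L$, $\lambda\ge\lambda_1$ and $K\ge1$, there are linear subspaces $V_i$, a point $x_1$ of norm $D$ and permutations such that, with $f_i=\frac L2\operatorname{dist}(\cdot,V_i)^2$,*
$$f(x_{K+1})\ge cLD^2K^{-C_0/\lambda}.$$
*Only two permutations are used, with at most $1+\log_4K$ switches.*

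**Theorem A.2 (small stepsizes).** *There are universal constants $c,C>0$ such that, if $K\ge C$, $K^{-1/2}\le\lambda\le\lambda_1$ and $n\ge\sqrt K\wedge2^{C/\lambda^2}$, then $\mathcal E\ge c\,U(c\lambda^2)$. The bound holds for least-squares instances.*

**Proof of Theorems 4.3 and 4.4.** The upper bound in Theorem 4.3 follows from Theorem 4.2 and $\Lambda\le2\lambda$. For Theorem 4.4, put $a=32\lambda^2\ge1-q$ and use, for $K\ge3$,
$$\sum_{s\le K}s^{-q}\le1+\frac{K^a-1}a\le\frac{2(K^a-1)}a.$$

For $\lambda\le\lambda_1$, the lower bounds follow from Theorem A.2 and $\alpha(t)\ge1-t^2/2$. For $\lambda\ge\lambda_1$, use Theorem A.1 and note that $\alpha(c\lambda)\ge1/(1+c\lambda)\ge C_0/\lambda$ whenever $c\le1/(2C_0)$. ∎

**Proof of Corollary 4.5.** In part 1, sufficiency follows from Theorem 4.2. For necessity, if $\lambda\ge1/\sqrt{\log K}$, Theorem 4.3 gives $n\eta K\mathcal E/D^2\ge cK^{1-\alpha(c\lambda)}$. This is bounded only if $\lambda^2\log K$ is bounded.

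For the upper bound in part 2, apply Theorem 4.2 with
$$\lambda=(\log K)^{-1/2}\wedge\big(L^2D^2/(\sigma^2K\log K)\big)^{1/3}.$$
For the lower bound, the hypothesis on $\sigma$ makes the claimed rate $O(LD^2/\sqrt K)$. There are three cases.

- If $\lambda\ge\lambda_1$, Theorem A.1 gives $\mathcal E\ge cLD^2/\sqrt K$.
- If $\lambda<K^{-1/2}$, take $f_i(x)=ax^2/2$ with $a=L(1\wedge\frac1{2\lambda K})$ and $x_1=D$. Then $x_{K+1}\ge D/2$, so again $\mathcal E\ge cLD^2/\sqrt K$.
- Otherwise Theorem A.2 applies. Since $e^{t^2}\ge t$, we have $U(c\lambda^2)\gtrsim LD^2\sqrt{\log K}/K$. Also $U(c\lambda^2)\gtrsim\frac{LD^2}{\lambda K}+\frac{\lambda^2\sigma^2\log K}L$, and AM-GM gives the second term. ∎

**Proof of Corollary 4.6.** Here $L=\eta=1$, $\lambda=n$, $\Lambda=2n$ and $\sigma_{\rm any}=0$. Apply Theorem 4.2 with $\alpha(8n)\ge1/(9n)$, and Theorem A.1. ∎

## B Theoretical Analysis

Symbols introduced in a subsection are local to it.

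### B.1 Core Lemma

Let $a_i=2\eta L_i/(2-\eta L_i)$, so that $\Lambda=\sum_ia_i$. Define
$$b_i(x)=\eta B_{f_i}(x,x_*),\qquad b_0(x)=n\eta\big(\psi(x)-\psi(x_*)+\langle\nabla f(x_*),x-x_*\rangle\big).$$
These functions are convex and nonnegative, they vanish at $x_*$, and they sum to $n\eta(F-F_*)$. Lemma C.1 provides convex $a_i$-smooth functions $h_i\ge b_i$ with $h_i(x_*)=0$ and
$$\nabla h_i\big(x-\tfrac12\nabla b_i(x)\big)=\nabla b_i(x).$$
Set $E=b_0+\sum_{i=1}^nh_i$ and $N=\Lambda(n\eta\sigma_{\rm any})^2$. Neither depends on the permutation.

**Lemma B.1.** *Suppose one epoch maps $x$ to $x^+$, and let $z^-\in\operatorname{dom}\psi$.*

*(i) For $s\ge2$, $\rho=q/s$ and $z=(1-\rho)z^-+\rho x^+$,*
$$\tfrac12\|x^+-z\|^2+(s-1)E(z)\le(1-\rho)\Big[\tfrac12\|x-z^-\|^2+sE(z^-)\Big]+N.$$

*(ii)* $n\eta(F(x^+)-F_*)\le(3+2\lambda)\big[\tfrac12\|x-z^-\|^2+E(z^-)+\tfrac N2\big]$.

**Proof.** Number the components in the order of this epoch. Define
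$$o^i=\eta\sum_{j<i}\nabla f_j(x_*),\qquad v^i=x^i+o^i,\qquad g^i=\nabla b_i(x^i),\qquad m^i=x^i-\tfrac12g^i.$$
Then $v^1=x$, $v^{i+1}=v^i-g^i$ and $g^i=\nabla h_i(m^i)$. Optimality in the proximal step gives $g^0\triangleq v^{n+1}-x^+\in\partial b_0(x^+)$. With sums over $i\in[n]$, put
$$G=\sum_i\frac{\|g^i\|^2}{a_i},\qquad P=\sum_i\langle g^i,o^i\rangle,\qquad\Psi=\sum_ih_i(m^i)+b_0(x^+)+P+\tfrac12\|g^0\|^2.$$
Since $\|o^i\|\le n\eta\sigma_{\rm any}$, we have $\sum_ia_i\|o^i\|^2\le N$ and $|P|\le\sqrt{GN}$. Lemma 3.3 gives $\sum_ih_i(m^i)\ge G/2$. Hence
$$\Psi\ge G/4-N\qquad\text{and}\qquad\Psi\ge b_0(x^+)-N/2.\tag{2}$$

*Change of the distance.* Expanding squares gives, for any $z$,
$$\tfrac12\|v^{n+1}-z\|^2-\tfrac12\|x-z\|^2=\sum_i\langle g^i,z-m^i\rangle-P,\tag{3}$$
$$\tfrac12\|x^+-z\|^2-\tfrac12\|v^{n+1}-z\|^2=\langle g^0,z-x^+\rangle-\tfrac12\|g^0\|^2.$$
Let $\Delta=\sum_i\|g^i-\nabla h_i(z)\|^2/a_i$. Add the two identities, and use Lemma 3.3 for each $h_i$ and the subgradient inequality for $b_0$. For any $z\in\operatorname{dom}\psi$, this gives
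$$\tfrac12\|x^+-z\|^2-\tfrac12\|x-z\|^2\le E(z)-\Psi-\Delta/2.\tag{4}$$

*Change of $E$.* Take $z$ as in (i), so that $\frac{1-\rho}\rho(z-z^-)=x^+-z$. By convexity,
$$\tfrac{1-\rho}\rho\big(E(z)-E(z^-)\big)\le\sum_i\langle\nabla h_i(z),x^+-z\rangle+b_0(x^+)-b_0(z).$$
Split $x^+-z=(m^i-z)+(x^+-m^i)$. Lemma 3.3 bounds the first part by $\sum_i(h_i(m^i)-h_i(z))-\Delta/2$. By (3) at the point $x^+$, the second part equals
$$X+P+\tfrac12\|g^0\|^2-\tfrac12\|x-x^+\|^2,\qquad X\triangleq\sum_i\langle\nabla h_i(z)-g^i,x^+-m^i\rangle.$$
Therefore
$$\tfrac{1-\rho}\rho\big(E(z)-E(z^-)\big)\le\Psi-E(z)-\Delta/2+X-\tfrac12\|x-x^+\|^2.\tag{5}$$

*Proof of (i).* Add $q$ times (5) to (4). Use $\|x-z\|^2\le(1-\rho)\|x-z^-\|^2+\rho\|x-x^+\|^2$ and $\rho\le q/2$. This yields (i) with $N$ replaced by
$$\mathcal R=-\tfrac q4\|x-x^+\|^2-(1-q)\Psi+qX-\tfrac{1+q}2\Delta.$$
By Young's inequality,
$$qX-\tfrac{1+q}2\Delta\le\frac{q^2}{2(1+q)}\sum_ia_i\|x^+-m^i\|^2.$$
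Now $x^+-m^i=(x^+-x)+\big(\sum_{j<i}g^j+\frac12g^i\big)+o^i$. By Cauchy-Schwarz, the middle term has squared norm at most $(\sum_{j<i}a_j+a_i/4)G$. Applying $\|u+v+w\|^2\le2\|u\|^2+4\|v\|^2+4\|w\|^2$ gives
$$\sum_ia_i\|x^+-m^i\|^2\le2\Lambda\|x-x^+\|^2+2\Lambda^2G+4N.$$
Together with (2),
$$\mathcal R\le\Big(\frac{q^2\Lambda}{1+q}-\frac q4\Big)\|x-x^+\|^2+\Big(\frac{q^2\Lambda^2}{1+q}-\frac{1-q}4\Big)G+\Big(1-q+\frac{2q^2}{1+q}\Big)N.$$
Since $16q^2\Lambda^2=1-q^2$, the first two coefficients are nonpositive. The third is at most $1$.

*Proof of (ii).* Let $H$ be the bracket in (ii). By (4) at $z^-$ and (2),
$$\tfrac12\|x^+-z^-\|^2+b_0(x^+)\le H.$$
Lemma 3.3 gives $b_i(x^+)\le2b_i(z^-)+\eta L_i\|x^+-z^-\|^2$ for $i\in[n]$. Hence
$$n\eta(F(x^+)-F_*)\le2E(z^-)+\lambda\|x^+-z^-\|^2+b_0(x^+)\le(3+2\lambda)H.\qquad∎$$

### B.2 Large Stepsizes

We prove Theorem A.1. By scaling, let $L=D=1$, so $\eta\le1$ and $n\ge\lambda$. Implied constants are absolute. We take $s_*$ to be a small enough constant and $\lambda_1$ a large enough one.

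**Instance.** If $K\ge2/s_*$, let $J\ge1$ be the largest integer with $s_*4^{1-J}\ge2/K$. Otherwise let $J=1$. Put $s_j=s_*4^{j-J}$. In both cases $Ks_1\le8$ and $J\le1+\log_4K$.

Let $m=\lfloor n/4\rfloor$ and $\omega=e^{-2\pi\mathrm i/m}$. Each component has a label $(b^0,b^1)\in\mathbb C^2$. For $p\in\{0,1\}$ and each $a\in\{0,\dots,m-1\}$, *family $p$* contains two components with $b^p=\omega^a-1$ and $b^{1-p}=0$. The remaining components have label $(0,0)$.

The variable is $x=(y,u)\in\mathbb C^J\times\mathbb R^{J+1}$, viewed as a real vector, with $u=(u_0,\dots,u_J)$. For $j\in[J]$ define
$$\iota_ju=u_{j-1}+\mathrm iu_j,\qquad(C_iu)_j=\sqrt{s_j}\,b_i^{\,j\bmod2}\,\iota_ju.$$
Let $V_i=\{y+C_iu=0\}$ and $x_1=(0,e_0)$. Then $\|C_i\|\le2\sqrt{s_*}\le1$, and
$$\nabla f_i(y,u)=(r,C_i^\top r),\quad\text{where }(I+C_iC_i^\top)r=y+C_iu.\tag{6}$$

**Two orders.** Order $p$ first runs through family $p$ twice, with $a$ increasing both times. It then runs through family $1-p$ with $a$ increasing and then decreasing. The remaining components come last. We call label $p$ *active* and label $1-p$ *passive*.

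Index the components cyclically by position. Then $C_1=0$. For either label, $|b_{i+1}-b_i|\le2\pi/m$ and $\sum_i|b_{i+1}-b_i|\le4\pi$. Let $\rho_i$ be the unique $n$-periodic solution of
$$\rho_{i+1}=(1-\eta)\rho_i+b_{i+1}-b_i.$$
Then $|\rho_i|\le2\pi/(m\eta)=O(1/\lambda)$. Summation by parts gives
$$\mu\triangleq\eta\sum_i\bar b_i\rho_i=\sum_i\bar b_i(b_{i+1}-b_i)+\sum_i\overline{(b_i-b_{i-1})}\,\rho_i.$$
The last sum is $O(1/\lambda)$. For the active label, the first sum on the right is $2m(\omega-1)$. For the passive label, each edge $\{b,b'\}$ is crossed in both directions and contributes $-|b-b'|^2$. Hence
$$\mu_{\rm active}=-4\pi\mathrm i+O(1/\lambda),\qquad\mu_{\rm passive}=O(1/\lambda).\tag{7}$$

Moreover, $\mu_{\rm passive}$ is real. Indeed, $\mu=\eta\sum_{i,l}\bar b_i\kappa_{i-l}b_l$ for a real periodic kernel $\kappa$. The passive sequence satisfies $b_{h-i}=b_i$ for some $h$. Substituting $(i,l)\mapsto(h-l,h-i)$ gives $\mu=\bar\mu$.

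For order $p$, let $\rho_i^j$ and $\mu^j$ be the quantities belonging to label $j\bmod2$. Define
$$r^i(u)=\big(\sqrt{s_j}\,\rho_i^j\,\iota_ju\big)_{j\in[J]},\qquad\mathcal L_pu=(r^1(u),u),$$
$$\mathcal U_pu=u-\eta\sum_iC_i^\top r^i(u)=u-\sum_js_j\iota_j^\top(\mu^j\iota_ju).$$
The next lemma shows that $\mathcal U_p$ approximates the true epoch map $T_p$.

**Lemma B.2.** *If $u$ is supported on $\{j-1,j\}$, then $\|T_p\mathcal L_pu-\mathcal L_p\mathcal U_pu\|=O(s_j^{3/2}\|u\|)$.*

**Proof.** Write $r^i=r^i(u)$, so $r^{i+1}=(1-\eta)r^i+(C_{i+1}-C_i)u$. Set $u^1=u$ and
$$u^{i+1}=u^i-\eta C_i^\top r^i,\qquad z^i=C_iC_i^\top r^i-C_i(u^i-u),\qquad y^i=r^i-C_iu+z^i.$$
Then $y^i+C_iu^i=(I+C_iC_i^\top)r^i$. By (6), step $i$ maps $(y^i,u^i)$ to
$$(y^i-\eta r^i,\ u^{i+1})=(y^{i+1}-z^{i+1}+z^i,\ u^{i+1}).$$

All these vectors are supported on indices within distance $2$ of $j$. There $C_i$ has norm $O(\sqrt{s_j})$, and $C_{i+1}-C_i$ has norm $O(\sqrt{s_j}/n)$. For $\|u\|=1$, using $\eta/\lambda=1/n$, we get
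$$\|r^i\|=O(\sqrt{s_j}/\lambda),\qquad\|r^{i+1}-r^i\|=O(\sqrt{s_j}/n),\qquad\|u^{i+1}-u^i\|=O(s_j/n).$$
Hence $\|z^i\|=O(s_j^{3/2})$ and $\|z^{i+1}-z^i\|=O(s_j^{3/2}/n)$. The steps are nonexpansive, so the error is at most
$$\|z^1\|+\sum_{i=1}^n\|z^{i+1}-z^i\|+\|z^{n+1}\|+\|r^1(\mathcal U_pu-u)\|=O(s_j^{3/2}).\qquad∎$$

**Reference trajectory.** Stage $j\in[J]$ starts from a positive multiple of $e_{j-1}$ and iterates $\mathcal U_{j\bmod2}$. Because $\mu_{\rm passive}$ is real, the support stays in $\{j-1,j\}$. By (7), $\zeta=\iota_ju$ evolves as
$$\zeta\mapsto(1+4\pi\mathrm is_j)\zeta+O(s_j/\lambda)|\zeta|.$$
Each epoch increases $\arg\zeta$ by between $2\pi s_j$ and $6\pi s_j$, and multiplies $|\zeta|$ by $\exp(O(s_j/\lambda+s_j^2))$.

End the stage when $\arg\zeta$ first reaches or exceeds $\pi/2$. This takes at most $1/s_j$ epochs. Then round $u_{j-1}$ to zero, which changes $u$ by $O(s_j\|u\|)$. During the stage, $\|u\|$ changes by a factor $\exp(O(1/\lambda+s_j))$, which lies in $[2/3,3/2]$.

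If $K\ge2/s_*$, the stages take at most $\frac4{3s_1}\le K$ epochs in total. Otherwise we omit them. We fill the remaining epochs with an initial waiting phase that starts at $e_0$ and uses order $0$. In this phase $u$ stays a multiple of $e_0$ and is scaled by $(1+O(s_1/\lambda))^{O(1/s_1)}=\exp(O(1/\lambda))$. The stage lengths do not depend on this scale.

The final reference vector is supported on $\{J-1,J\}$. Since $\sum_js_j\le2s_*$, its norm $\nu$ satisfies
$$\nu\ge\tfrac12\exp(-O(J/\lambda)).$$
Throughout stage $j$ we have $\|u\|=O((3/2)^{J-j}\nu)$.

**Tracking.** Compare the true iterate with $\mathcal L_pu$, counting the waiting phase as part of stage $1$. Stage $j$ has three sources of error: $O(1/s_j)$ applications of Lemma B.2, the rounding, and the change of $\mathcal L_p$ (or the initial mismatch). Each contributes $O(\sqrt{s_j}\|u\|)$. By nonexpansiveness, the total error is
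$$\sum_jO\big(\sqrt{s_*}\,2^{j-J}(3/2)^{J-j}\nu\big)=O(\sqrt{s_*}\,\nu)\le\nu/2.$$
So the true final iterate $(y,u)$ has $|\iota_Ju|\ge\nu/2$.

Since $\|C_i\|\le1$, we have $f_i(y,u)\ge\frac14\|y+C_iu\|^2$. Keep only coordinate $J$ and family $J\bmod2$, and use $\sum_a\omega^a=0$. This gives
$$f(x_{K+1})\ge\frac14\cdot\frac{2m}n\,s_*|\iota_Ju|^2\ge cK^{-C_0/\lambda}.$$
Enlarging $\lambda_1$ does not change $C_0$, so we may assume $\lambda_1\ge2C_0$. ∎

### B.3 Small Stepsizes

We prove Theorem A.2, first for a normalized instance. Fix $0<\ell\le10^{-4}$ and $Q=10^6$, with $\ell K\ge Q^4$. Let $\delta=\ell/2000$, and let $r$ be an even integer with $\delta^{-2}\le r\le2\delta^{-2}$. Put
$$J=\lfloor\tfrac14\log_Q(\ell K)\rfloor,\qquad m=(J+1)\wedge2r,\qquad s_j=\frac{Q^{j-1}}{\ell K}\quad(0\le j\le J).$$
Note that $s_J\le Q^{-3J-1}$. For now, assume that $2^m$ divides $n$ and that $\eta=\ell/n$.

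**Instance.** Label the components by sign vectors $\varepsilon\in\{\pm1\}^m$, using each label equally often. Entries are indexed from $0$, and $\varepsilon_l$ means entry $l\bmod2r$.

Choose unit vectors $p_0,\dots,p_J\in\mathbb R^{J+1}$ with
$$\langle p_l,p_j\rangle=\gamma_{lj}\triangleq(1-|l-j|/r)_+.$$
They exist because $\gamma$ is the Gram matrix of normalized indicators of integer intervals of length $r$. Define $B_iw=\sum_l\varepsilon_l(i)w_lp_l$. Then
$$\frac1n\sum_iB_i=0,\qquad\frac1n\sum_iB_i^\top B_i=I,\qquad\|B_i\|^2\le J+1.\tag{8}$$
With $S=\operatorname{diag}(s_0,\dots,s_J)$, set
$$f_i(y,u)=\tfrac12\|y+B_iw(u)\|^2,\qquad w(u)=w^\circ+S^{1/2}u.$$
We use two versions. The *noiseless* one has $w^\circ=0$. The *noisy* one has $w^\circ=e_0$, with $s_0$ replaced by $0$.

In both versions, each $f_i$ is $2$-smooth, $f=\frac12(\|y\|^2+\|w(u)\|^2)$, and $x_*=0$ is a minimizer. We have $\sigma_{\rm any}=0$ in the first version and $\sigma_{\rm any}^2\le2$ in the second.

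**Orders.** Let $R_j=2^{j/r}$. Define the targets $t_0=1$ and $t_j=\delta R_j$ for $j\ge1$. For $j\ge1$, let
$$X_j=\sum_{l<j}\gamma_{lj}t_l\varepsilon_l,\qquad A_j=\operatorname{sign}X_j,$$
with ties broken by $\varepsilon_{j-1}$. Thus $A_j$ is an odd, coordinatewise nondecreasing function of the signs $\varepsilon_l$ with $j-r<l<j$.

Under *law $j$*, the components are visited in four equal classes,
$$(A_j,\varepsilon_j)=(+,-),\ (+,+),\ (-,+),\ (-,-),$$
in uniformly random order within each class. Law $0$ is a uniform permutation. The randomness is removed at the end.

Let $\tau$ have law $j$, and freeze $w$. Consider the recursion
$$y^{i+1}=y^i-\eta(y^i+B_{\tau^i}w).$$
The map $y^1\mapsto\mathbb Ey^{n+1}$ is an affine contraction. Start at its fixed point $y^1=Y_jw$, and define
$$M_jw=\frac1n\,\mathbb E\sum_iB_{\tau^i}^\top(y^i+B_{\tau^i}w).$$
Both $Y_j$ and $M_j$ are linear.

**Lemma B.3.**

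*(i) $\|Y_j\|\le2\ell$, $\|y^i\|\le3\ell\|w\|$, and $\|M_j-I\|\le3\ell$.*

*(ii) $M_j$ preserves $\operatorname{span}\{e_0,\dots,e_j\}$.*

*(iii) If $j\ge1$, $w$ is supported on $\{0,\dots,j-1\}$, and $w_l\ge t_l/2$ there, then*
$$-(M_jw)_j\ge\frac{\ell R_j}{112}-3\ell^2\|w\|.$$

**Proof.** (i) By (8), $\eta\sum_i\|B_iw\|\le\ell\|w\|$. Solving the recursion gives
$$\|y^i\|\le\|y^1\|+\ell\|w\|,\qquad\|y^i-y^1\|\le\ell\|y^1\|+\ell\|w\|.$$
The fixed-point condition and $\sum_iB_i=0$ give $\mathbb E\sum_{i\le n}y^i=0$. Hence $\|y^1\|\le\ell\|y^1\|+\ell\|w\|$, and the first two claims follow. The third follows from (8) and
$$\langle w',(M_j-I)w\rangle=\frac1n\,\mathbb E\sum_i\langle B_{\tau^i}w',y^i\rangle.$$

(ii) Let $w=e_l$ and $l\le j<l'$. Every $y^i$ is a multiple of $p_l$, so $(M_je_l)_{l'}=0$ if $l'-l\ge r$. Otherwise $l'<j+r$. Then $\varepsilon_{l'}$ is a different entry from $\varepsilon_l$ and from all entries that define the classes. Flipping it preserves the law and the $y^i$, but negates $(M_je_l)_{l'}$. So this number is zero.

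(iii) Here $(M_jw)_j=\frac1n\mathbb E\sum_i\varepsilon_j(\tau^i)\langle p_j,y^i\rangle$. Substitute
$$y^i=y^1-\eta\sum_{h<i}B_{\tau^h}w-\eta\sum_{h<i}y^h.$$
The first term contributes zero, and the last contributes at most $3\ell^2\|w\|$ in absolute value.

On each class, the mean of $\langle p_j,B_iw\rangle$ is $A_j\theta$, where
$$\theta=\sum_{l<j}\gamma_{lj}w_l\,\mathbb E_\varepsilon[A_j\varepsilon_l].$$
Summing "$A_j$ of the earlier class times $\varepsilon_j$ of the later class" over the six pairs of classes gives $2$. The terms within classes cancel, since $A_j\varepsilon_j$ sums to zero over the four classes. So the middle term contributes $-\frac\eta n\cdot2\theta(n/4)^2=-\ell\theta/8$.

Monotonicity gives $\mathbb E_\varepsilon[A_j\varepsilon_l]\ge0$, so $\theta\ge\frac12\mathbb E|X_j|$. We claim that $\mathbb EX_j^2\ge R_j^2/16$. If $j\le r/2$, the term $l=0$ alone gives at least $1/4\ge R_j^2/8$. Otherwise the $r/2$ indices preceding $j$ give at least $\frac r2\cdot\frac14\cdot\frac{\delta^2R_j^2}2\ge R_j^2/16$.

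Finally, $\mathbb EX_j^4\le3(\mathbb EX_j^2)^2$ and Hölder's inequality give $\mathbb E|X_j|\ge(\mathbb EX_j^2/3)^{1/2}\ge R_j/7$. ∎

**Reference trajectory.** Start at $w=e_0$. In stage $j=1,\dots,J$, repeat
$$u\leftarrow u-\ell S^{1/2}M_jw,\quad\text{that is,}\quad w\leftarrow w-\ell SM_jw,\tag{9}$$
until $w_j\ge t_j$.

**Lemma B.4.** *Stage $j$ lasts at most $1/(2\ell s_j)$ epochs. Throughout it, $\|w\|\le6R_j$ and*
$$t_l/2\le w_l\le3t_l\ \ (l<j),\qquad0\le w_j\le2t_j,\qquad w_l=0\ \ (l>j).$$

**Proof.** We use induction over epochs. The support claim is Lemma B.3(ii). Since $1-4^{-1/r}\ge1/r$, the coordinate bounds imply $\|w\|^2\le9(1+r\delta^2R_j^2)\le27R_j^2$. By Lemma B.3,
$$-(M_jw)_j\ge\frac{\ell R_j}{112}-18\ell^2R_j-4\delta R_j\ge\frac{\ell R_j}{200}=10t_j,$$
$$|(M_jw)_l|\le3t_l+18\ell R_j\le C_12^{j-l}t_l\quad(l\le j),\qquad C_1=38000.$$
Thus each epoch increases $w_j$ by at least $10\ell s_jt_j$ and by at most $C_1\ell s_jt_j\le t_j$. The stage ends within $1+1/(10\ell s_j)\le1/(2\ell s_j)$ epochs, with $w_j\in[t_j,2t_j]$.

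During stage $j$, a coordinate $l<j$ moves by at most $\frac{C_1}2(2/Q)^{j-l}t_l$. Summed over all $j>l$, this is at most $C_1t_l/(Q-2)\le t_l/4$. This closes the induction. ∎

The stages take at most $\sum_{j\ge1}KQ^{1-j}/2\le K$ epochs. We prepend waiting epochs of (9) with law $0$ to bring the total to $K$. By Lemma B.3, they multiply $e_0$ by a total factor in $[1-2/Q,1]$.

In the noiseless version, take $x_1=(0,u_1)$ with $u_1$ the multiple of $e_0$ for which $w=e_0$ after waiting. Then $\|x_1\|^2\le4/s_0=4Q\ell K$. In the noisy version, take $x_1=0$; waiting leaves $w=e_0$ unchanged.

**Tracking.** Draw the permutations independently from the scheduled laws. The epoch maps are affine, so $\mathbb Ex_k$ evolves by the expected epoch maps. These are nonexpansive. We compare $\mathbb Ex_k$ with the reference point $(Y_jw,u)$.

Fix one epoch and its permutation. Put $u^1=u$ and
$$u^{i+1}=u^i-\eta S^{1/2}B_{\tau^i}^\top(y^i+B_{\tau^i}w).$$
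Then $\mathbb Eu^{n+1}$ is the update (9), $\mathbb Ey^{n+1}=Y_jw$, and
$$\|u^i-u\|\le2\ell\sqrt{(J+1)s_J}\,\|w\|.$$
A true gradient step from $(y^i,u^i)$ differs from $(y^{i+1},u^{i+1})$ by at most $\sqrt2\,\eta\|B_{\tau^i}S^{1/2}(u^i-u)\|$. The errors are therefore:

- at most $3\ell^2(J+1)s_J\|w\|$ per epoch from these steps;
- at most $4\ell^2s_J\|w\|$ per epoch from updating $w$ in $Y_jw$;
- at most $4\ell\|w\|$ at the start and at each of the $J$ changes of law.

Since $\ell s_JK=Q^{J-1}$ and $\|w\|\le6R_J$, their sum is at most $66(J+1)Q^{J-1}\ell R_J$. The resulting error in $w$ is at most $\sqrt{s_J}$ times this, which is less than $t_J/4$.

**Conclusion.** At the end, the reference vector satisfies $w_l\ge t_l/2$ for all $l$. Also
$$\sum_{l=1}^Jt_l^2\ge\delta^2\int_0^J4^{x/r}\,dx\ge\tfrac12(4^{J/r}-1).$$
Hence
$$f(\mathbb Ex_{K+1})-f(x_*)\ge\begin{cases}4^{J/r}/64&\text{in the noiseless version,}\\(4^{J/r}-1)/64&\text{in the noisy version.}\end{cases}$$
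By Jensen's inequality, some deterministic sequence of permutations has at least this error.

It remains to undo the normalization. Given $(n,K,\eta,L)$ as in Theorem A.2, take $\ell=10^{-4}\lambda/\lambda_1$. For large enough $C$, we have $\ell K\ge\max\{K^{1/3},Q^4\}$ and $2^m\le n$. Since $J\ge\frac18\log_Q(\ell K)$ and $r\le2\delta^{-2}$, we get $4^{J/r}\ge K^{c\lambda^2}$.

Build the instance with $n'$ components, where $n'\in(n/2,n]$ is a multiple of $2^m$. Multiply them by $\ell/(n'\eta)$, which lies in $[cL,L/2]$, and add $n-n'$ zero components. The new components are $L$-smooth, and stepsize $\eta$ produces the same epoch iterates. The gap is multiplied by $\Theta(L)$.

Finally, scale the initial point of the noiseless version to have norm $D$. Scale $w^\circ$ in the noisy version so that $\sigma_{\rm any}=\sigma$. The two errors become at least
$$\frac{cLD^2}{\lambda K}K^{c\lambda^2}\qquad\text{and}\qquad\frac{c\sigma^2}L\big(K^{c\lambda^2}-1\big).$$
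The supremum $\mathcal E$ is at least half their sum. ∎

## C Technical Lemma

The following lemma rewrites a gradient step as an implicit midpoint step. We use the standard fact that a proper closed convex function is $\beta$-smooth if and only if its conjugate is $1/\beta$-strongly convex (Bauschke & Combettes, 2017, Theorem 18.15).

**Lemma C.1.** *Let $b$ be convex and $\beta$-smooth with $0<\beta<2$ and $\min b=b(x_*)=0$. There is a convex, $\frac{2\beta}{2-\beta}$-smooth function $h\ge b$ such that $h(x_*)=0$ and $\nabla h(x-\frac12\nabla b(x))=\nabla b(x)$ for all $x$.*

**Proof.** Translate so that $x_*=0$. The function $\phi=b^*-\frac14\|\cdot\|^2$ is proper, closed and $(\frac1\beta-\frac12)$-strongly convex. Let $h=\phi^*$. It has the stated smoothness, and $h\ge b$ because $\phi\le b^*$.

If $g=\nabla b(x)$, then $x\in\partial b^*(g)=\partial\phi(g)+g/2$. Hence $g=\nabla h(x-g/2)$. Taking $x=0$ shows that $0$ minimizes $\phi$. Therefore $h(0)=-\phi(0)=-b^*(0)=0$. ∎
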